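\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DIS}{\textsc{\$Bribery Is Safe}}
\newcommand{\SDB}{\textsc{Safe \$Bribery}}
\newcommand{\SBIS}{\textsc{Shift Bribery Is Safe}}
\newcommand{\SSB}{\textsc{Safe Shift Bribery}}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vs}{\operatorname{vs}}

\title{A Short Proof of the Safe Bribery Classification,\\ with One Entry Corrected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bribery is safe if it elects the briber's favourite when all bribed voters comply, and never elects someone she likes less than the original winner when they do not. Karia, Mallick and Dey classified the complexity of checking and of finding safe briberies, in the \$bribery and shift bribery models, for eight voting rules. We give a short, self-contained proof of this classification. All the algorithms use one flow lemma. All the hardness results but two, which take a paragraph each, come from one reduction scheme; for $k$-approval and $k$-veto they concern fixed $k\ge3$. One entry needs a qualification. Finding a safe shift bribery for simplified Bucklin takes polynomial time if ties favour the original winner over the candidates whom the briber likes less, which covers the case treated in the original proof. For arbitrary lexicographic tie-breaking we show that the problem is \NP-complete.
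\end{abstract}

\section{Introduction}

A campaign manager who pays voters to change their ballots cannot count on all of them to do so, and a half-executed plan may be worse than none. Suppose that $a$, $b$ and $c$ have $7$, $6$ and $2$ votes in a plurality election, and that the manager ranks them $c\succ a\succ b$. Persuading five supporters of $a$ to switch to $c$ elects $c$. If only two of the five keep their word, $b$ wins.

Karia, Mallick and Dey~\cite{KMD} call a successful bribery \emph{safe} if it cannot backfire in this way. They ask how hard it is to check that a given bribery is safe, and to find a safe one within a budget. They consider \$bribery, where a bribed voter may be given any ballot, and shift bribery, where she may only be asked to raise the briber's favourite. Their main result is a table of $32$ complexity statements, which we reprove here. Section~\ref{sec:def} defines the problems, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} gives the reductions.

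\subsection{Contribution}

\begin{theorem}[The classification of~\cite{KMD}]\label{thm:main}
The four problems have the complexities in Table~\ref{tab}. For $k$-approval and $k$-veto, the algorithms work for every $k$ and hardness holds for every fixed $k\ge3$. The entry marked $\dagger$ is for instances whose tie-breaking order puts the original winner before every candidate whom the briber likes less.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Voting rule & \textsc{\$Bribery} & \textsc{Safe} & \textsc{Shift Bribery} & \textsc{Safe Shift}\\
 & \textsc{Is Safe} & \textsc{\$Bribery} & \textsc{Is Safe} & \textsc{Bribery}\\
\hline
Plurality, veto & \Pb\ (\ref{thm:transfer}) & \Pb\ (\ref{thm:transfer}) & \Pb\ (\ref{thm:transfer}) & \Pb\ (\ref{thm:transfer})\\
$k$-approval, $k$-veto & \coNP-c.\ (\ref{thm:conp}) & \NP-hard (\ref{thm:np}) & \Pb\ (\ref{thm:transfer}) & \Pb\ (\ref{thm:transfer})\\
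Simplified Bucklin & \coNP-c.\ (\ref{thm:conp}) & \NP-hard (\ref{thm:np}) & \Pb\ (\ref{thm:bucklin}) & $\Pb^\dagger$ (\ref{thm:bucklin})\\
Borda, Copeland, maximin & \coNP-c.\ (\ref{thm:conp}) & \NP-hard (\ref{thm:np}) & \coNP-c.\ (\ref{thm:conp}) & \NP-hard (\ref{thm:np})\\
\hline
\end{tabular}
\caption{The classification. Numbers refer to theorems below, and ``c.'' stands for ``complete''.}\label{tab}
\end{table}

The entry $\dagger$ is stated in~\cite[Theorem~20]{KMD} with no condition on tie-breaking. Its proof assumes a particular order, which satisfies our condition, and asserts that the argument extends to all orders. We do not prove that extension, because it is false unless $\Pb=\NP$ (Theorem~\ref{thm:counter}). We prove the other $31$ entries at full strength. The parameterized results of~\cite{KMD}, including those for few candidates, are not part of this table and are not treated here.

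The original proof consists of six algorithmic arguments and seven reductions from two covering problems, and it imports nine \NP-hardness results. Two ideas shorten it.
\begin{itemize}
\item For the scoring rules with polynomial entries, a bribed voter transfers one point between two candidates. The pattern of compliance with the \emph{lowest winning score} yields a certificate of safety that can be guessed and then imposed on a flow. One lemma thus covers plurality, veto and all shift problems of approval type.
\item We build one election per rule in which an exact cover produces a \emph{tie} between the favourite $c$ and a candidate $x$. Breaking the tie for $x$ makes checking hard, and breaking it for $c$ makes finding hard. The same election serves both bribery models, and only two entries need a different one.
\end{itemize}
We use only two results without proof: integral minimum-cost circulations can be found in polynomial time~\cite{Sch}, and \textsc{Exact Cover by 3-Sets} is \NP-complete~\cite{GJ}.

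\subsection{Related Work}

Faliszewski, Hemaspaandra and Hemaspaandra~\cite{FHH} introduced \$bribery, and Elkind, Faliszewski and Slinko~\cite{EFS} introduced shift bribery. Safety was first studied for manipulation~\cite{SW,HE}. The only earlier proof of the classification that we know is that of~\cite{KMD}. From it we keep the use of flows, the idea of protecting a bribery by keeping one acceptable candidate's score high, exact cover reductions with a single bad candidate, and the observation that safety reduces to success when the briber ranks the original winner last.

Faliszewski~\cite{Fal} solved bribery problems by moving points through a flow network. Schlotter, Faliszewski and Elkind~\cite{SFE} observed that shifts delay the Bucklin winning round by at most one, and solved Bucklin shift bribery by a circulation. Our Bucklin algorithm builds on both of their ideas.

Checking safety is close to the possible winner problem~\cite{XC,BD,DM}. As in that literature, our reductions combine one voter per set with voters who adjust scores~\cite{BRR} or margins~\cite{McG}. Votes that place a set just above the favourite appear in~\cite{EFS}. The \NP-hardness entries rest on known hardness results for ordinary bribery, which we reprove. In particular, see~\cite{DMN,FH} for the packing argument for $k$-veto and~\cite{Bre,DMN} for Borda. The reduction in Theorem~\ref{thm:counter} encodes a largest minimal edge cover, a known hard problem (see~\cite{KKMS}).

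\section{Preliminaries}

There are $m$ candidates and $n$ voters, and a profile lists each voter's ranking of the candidates. A set written inside a vote is ranked in an arbitrary fixed order.

Under \emph{$k$-approval} a voter gives one point to each of her first $k$ candidates, and under \emph{$k$-veto} she takes one from each of her last $k$. \emph{Plurality} and \emph{veto} are the cases $k=1$. Under \emph{Borda}, position $j$ earns $m-j$ points. The margin $\vs(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. The \emph{maximin} score of $a$ is $\min_{b\ne a}\vs(a,b)$. Its \emph{Copeland} score is the number of candidates it defeats, that is, of $b$ with $\vs(a,b)>0$. (Our elections have no pairwise ties, so it does not matter how these are scored.) Under all these rules the highest score wins.

Let $N_j(a)$ be the number of voters who rank $a$ in their top $j$ positions, and let $h=\lfloor n/2\rfloor+1$. Candidate $a$ has a \emph{majority by round $j$} if $N_j(a)\ge h$. Its \emph{simplified Bucklin} score is the least such $j$, and the lowest score wins.

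A candidate \emph{outscores} another if its score is strictly better. Ties are broken by a fixed order $\rhd$. A reduction may choose this order by naming the candidates suitably.

\subsection{Problem Definition}\label{sec:def}

We are given a profile $\PP$ with winner $w$, and the briber's ranking $\succ_B$, whose top candidate is $c\ne w$. A candidate $x$ is \emph{bad} if $w\succ_B x$.

\begin{definition}[Safety~\cite{KMD}]
A \emph{\$bribery} recommends new votes to some voters. In a \emph{scenario} of it, each of them casts either her original or her recommended vote. A \emph{shift bribery} asks each voter $i$ to raise $c$ by $s_i\ge0$ positions. In a scenario of it, she raises $c$ by any number of positions from $0$ to $s_i$. A bribery is \emph{successful} if $c$ wins under full compliance, \emph{harmless} if no scenario has a bad winner, and \emph{safe} if it is both.
\end{definition}

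\begin{definition}[The four problems]
\DIS\ and \SBIS\ ask whether a given bribery is safe. \SDB\ and \SSB\ ask whether some safe bribery has total price within a given budget. Prices are nonnegative integers. There is one per voter for \$bribery, and one per voter and shift length for shift bribery, where the zero shift is free.
\end{definition}

\section{Results}

\subsection{Algorithmic Results}\label{sec:alg}

A family of sets is \emph{laminar} if any two members are nested or disjoint. All our algorithms use the following classical fact (see~\cite{Sch}).

\begin{lemma}\label{lem:flow}
Let $E$ be a finite set of priced options. Given two laminar families on $E$, and lower and upper bounds on $|X\cap F|$ for each of their members $F$, we can find a cheapest $X\subseteq E$ within the bounds, or report that none exists, in polynomial time.
\end{lemma}

\begin{proof}
Add $E$ to both families and view their nonempty members as two rooted trees. Direct the first tree away from its root and the second towards its root, and add an arc from the second root to the first. For each option add an arc of capacity one, with its price as cost, from the smallest set containing it in the first tree to the smallest in the second. Integral circulations correspond to subsets $X$. The arc between $F$ and its parent carries $|X\cap F|$ and the arc between the roots carries $|X|$, so we put the bounds on these arcs.
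\end{proof}

\paragraph{Transfers.}
In the following three settings, a bribe affects the scores only by moving one \emph{token} of the voter, and so makes a \emph{transfer} $a\to b$ of one point from a giver $a$ to a receiver $b$.
\begin{itemize}
\item \emph{Plurality \$bribery.} The token is the voter's point. Her vote fixes the giver, and the briber chooses the receiver.
\item \emph{Veto \$bribery.} The token is her veto. Her vote fixes the receiver, and the briber chooses the giver.
\item \emph{Shift bribery for $k$-approval}, with $k$ part of the input. This includes plurality, veto and $k$-veto. The token of a voter who does not approve $c$ is the point of her $k$th candidate. It can move only to $c$, at the price of her cheapest shift into the top $k$.
\end{itemize}
Bribes that move no token can be dropped. A bribery is then a set $T$ of transfers, at most one per voter, and its scenarios are the subsets $R\subseteq T$.

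To absorb tie-breaking, add to each candidate's score a fraction from $\{0,\frac1m,\dots,\frac{m-1}m\}$, strictly decreasing along $\rhd$. Now two candidates never have equal scores. Write $s(a)$ for the original score of $a$ and $s_R(a)$ for its score after the transfers in $R$. These numbers take $O(mn)$ possible values, which we call \emph{levels}.

\begin{definition}
Let $\rho$ be a level, $g$ a candidate and $A$ a set of candidates. A bribery $T$ is \emph{$(\rho,g,A)$-guarded} if
\begin{itemize}
\item[(G1)] for every bad $x$, the sum of $s(x)$ and the number of transfers to $x$ is less than $\rho$;
\item[(G2)] $s_T(g)\ge\rho$, and every transfer to $g$ comes from $A$;
\item[(G3)] every $a\in A$ receives nothing and has $s_T(a)\ge\rho-1$.
\end{itemize}
\end{definition}

A guarded bribery is harmless. If a scenario contains all transfers to $g$, then $g$ has at least $\rho$ points. If it omits one, then the giver of that transfer has at least $\rho$. Bad candidates always have less. The next lemma gives a converse with few choices of $A$. Put $A_\rho=\{a:s(a)\ge\rho\}$.

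\begin{lemma}\label{lem:guard}
In any of the three settings, suppose that there is a bad candidate and a safe bribery within the budget. Then some successful bribery within the budget is $(\rho,g,A)$-guarded with $A=A_\rho$ or $|A|\le1$.
\end{lemma}

\begin{proof}
Take a safe bribery $T$ within the budget with the fewest transfers. Its subsets are harmless, so \emph{no proper subset elects $c$}. In particular, $c$ gives nothing. Also, \emph{no candidate both gives and receives}. Indeed, transfers $a\to b$ and $b\to a'$ could be deleted if $a=a'$, and otherwise replaced by $a\to a'$, made by the first voter for plurality and by the second for veto. This keeps the final scores and creates no new score vector among the scenarios.

Let $\rho$ be the lowest winning score over all scenarios of $T$. Let $R$ be an inclusion-minimal scenario attaining it, and let $g$ be its winner.

Condition (G1) holds for $T$. If a bad $x$ violated it, we could add to $R$ all transfers to $x$ and remove all transfers from $x$. Then $x$ would reach $\rho$ and nobody else would rise, so $x$ would win.

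Removing a transfer from $R$ raises only its giver $a$, and by minimality pushes the winning score above $\rho$. Hence $s_R(a)>\rho-1$, and $a\in A_\rho$ because $a$ receives nothing. A member of $A_\rho$ receives nothing in $R$, since it would then give nothing and exceed $\rho$. Thus $R$ is $(\rho,g,A_\rho)$-guarded, and we are done if $g=c$.

Let $g\ne c$. Then $s(c)\le s_R(c)<\rho$, so $c\notin A_\rho$. Adding to $R$ all transfers of $T$ to $c$ gives $c$ the score $s_T(c)\ge\rho$ and leaves everyone else with at most $\rho$. This elects $c$, so \emph{every transfer in $T\setminus R$ goes to $c$}.

\smallskip\noindent\emph{Veto \$bribery.} Let a bad candidate be the giver of all transfers in $T\setminus R$. Then $c$ still wins, for the reason just given. By (G1) the bad candidate is outside $A_\rho\cup\{g\}$, as is $c$. So the new bribery is $(\rho,g,A_\rho)$-guarded, like $R$.

\smallskip\noindent\emph{The other two settings.} By the choice of $\rho$,
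\begin{equation}\tag{$*$}
\text{a scenario in which everyone but $c$ is below $\rho$ elects $c$, and so equals $T$.}
\end{equation}
Suppose that $T\setminus R$ contains a transfer $g\to c$. By $(*)$ it contains nothing else. Since $g$ gives, it receives nothing, so $g\in A_\rho$. As $s_T(g)=\rho-1$, the bribery $T$ is $(\rho,c,A_\rho)$-guarded.

Otherwise $s_T(g)=\rho$. If $g$ receives nothing, as is always the case for shifts, then $T$ is $(\rho,g,\emptyset)$-guarded. So let $a\to g$ be in $R$. There is no transfer $a\to c$ in $T\setminus R$, since using it in place of $a\to g$ in $R$ would contradict $(*)$. Hence $s_T(a)=s_R(a)\in(\rho-1,\rho)$. If $a\to g$ is the only transfer to $g$, then $T$ is $(\rho,g,\{a\})$-guarded. If there is a second, redirect that one to $c$ and delete $a\to g$. Now $c$ has at least $\rho+1$, the score of $a$ lies in $(\rho,\rho+1)$, and all others have at most $\rho$. This bribery is successful and $(\rho,a,\emptyset)$-guarded.
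\end{proof}

\begin{theorem}\label{thm:transfer}
For plurality and veto, all four problems are in \Pb. For $k$-approval and $k$-veto, with any $k$, both shift problems are in \Pb.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:flow} to the options ``voter $i$ puts her token on $a$'', where leaving it in place is free. The first family groups the options by voter, and we require exactly one from each group. The second groups them by candidate, and splits each group into moved and unmoved tokens. These counts determine each candidate's final score and the number of transfers it receives. So we can find a cheapest bribery subject to any bounds on these quantities and any list of permitted transfers.

To check a given $T$, first check that it elects $c$. Then permit only the transfers in $T$. For each bad $x$ and level $\lambda$, test whether $x$ can have score $\lambda$ while all others have less.

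To find a safe bribery, try each of the polynomially many triples $(\rho,g,A)$ in Lemma~\ref{lem:guard} and each level $\lambda$. Find a cheapest bribery that satisfies (G1)--(G3) and gives $c$ the score $\lambda$ and all others less. If there is no bad candidate, omit (G1)--(G3).
\end{proof}

\begin{remark}
The proof of~\cite[Theorem~14]{KMD} assumes that all bribed plurality voters are sent to $c$. This loses generality. Let $w\rhd c\rhd g\rhd x\rhd d$ have $3,1,2,3,2$ votes, let only $x$ be bad, and let just one voter of $w$ and both voters of $d$ be affordable. The transfers $w\to g$, $d\to c$, $d\to c$ are safe. A successful bribery that sends all votes to $c$ must contain $w\to c$, and this transfer alone elects $x$.
\end{remark}

We next turn to simplified Bucklin, where two consecutive rounds matter.

\begin{theorem}\label{thm:bucklin}
For simplified Bucklin, \SBIS\ is in \Pb. So is \SSB\ on instances in which $w\rhd x$ for every bad $x$.
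\end{theorem}

\begin{proof}
For any $j$, we can find a cheapest shift bribery subject to limits on the shifts and bounds on all the counts $N_j(a)$ and $N_{j+1}(a)$. Indeed, a voter has at most two options that affect these counts: to raise $c$ to position $j+1$, or to bring $c$ into the top $j$ by the cheapest permitted shift. In Lemma~\ref{lem:flow}, take the following families.
\begin{itemize}
\item The first contains each voter's set of options, of which at most one is chosen. For each $a\ne c$ it contains the set $E_a$ of all options of voters who rank $a$ in position $j+1$ and $c$ lower. It also contains $\bigcup_a E_a$.
\item The second contains, for each $a\ne c$, the set $F_a$ of top-$j$ options of voters who rank $a$ in position $j$. It also contains $\bigcup_a F_a$.
\end{itemize}
The options chosen in $E_a$ and $F_a$ count the decreases of $N_{j+1}(a)$ and $N_j(a)$. Those in the two unions count the increases for $c$.

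Let $\ell$ be the winning round of $\PP$. A shift moves a candidate other than $c$ down by at most one position, and never up. So only $c$ can win before round $\ell$, and $w$ always has a majority by round $\ell+1$. The event that $a$ wins in round $j$ is described by bounds for two consecutive rounds:
\[
N_{j-1}(b)<h\ \text{ for all }b,\qquad N_j(a)\ge h,\qquad N_j(b)<h\ \text{ for all }b\rhd a .
\]
To solve \SBIS, check success, and test these bounds for every bad $a$ and $j\in\{\ell,\ell+1\}$, with the given shifts as limits.

Now assume that $w$ precedes all bad candidates. Then a bad candidate can win only in round $\ell$. Write $N^\PP_\ell$ for the original counts. If no bad $x$ has $N^\PP_\ell(x)\ge h$, every bribery is harmless. Otherwise let $x$ be the first such candidate in $\rhd$, and put
\[
H=\{a\ne c: a\rhd x,\ N^\PP_\ell(a)\ge h\},\qquad \delta_a=N^\PP_\ell(a)-h+1 .
\]
We claim that a bribery is harmless if and only if
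\begin{itemize}
\item[(i)] some $a\in H$ has $N_\ell(a)\ge h$ under full compliance, or
\item[(ii)] $c\rhd x$ and $N^\PP_\ell(c)+\sum_{a\in H}\delta_a\ge h$.
\end{itemize}
In a scenario with a bad winner, nobody before $x$ has a majority by round $\ell$. Each $a\in H$ has therefore lost at least $\delta_a$ of its top-$\ell$ places to $c$, so (i) and (ii) both fail. Conversely, suppose that both fail. For each $a\in H$ choose $\delta_a$ voters whose shifts push $a$ out of the top $\ell$. If only these voters act, and they raise $c$ exactly to position $\ell$, then $x$ wins.

Condition (ii) does not depend on the bribery, and (i) is a single bound once $a$ is guessed. Success means that $N_{\ell-1}(c)\ge h$, or that $c$ wins in round $\ell$, or that $c$ wins in round $\ell+1$. Each combination involves at most two consecutive rounds, so we solve them all and take the cheapest result.
\end{proof}

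\subsection{Hardness Results}\label{sec:hard}

\begin{definition}[\textsc{Exact Cover by 3-Sets}]
Given a set $U$ of $3t$ elements and three-element subsets $S_1,\dots,S_q$, decide whether $t$ of these sets cover $U$.
\end{definition}

We may assume that $\bigcup_iS_i=U$. By adding a disjoint triple and repeating sets, we may also assume that $t\ge2$ is even and $q>t$ is odd. Until Theorem~\ref{thm:counter}, our elections have one \emph{set voter} for each $S_i$, and some \emph{fixed voters} who are never bribed. Two standard constructions~\cite{BRR,McG} supply the latter.

\begin{lemma}\label{lem:adjust}
By appending votes to a profile, we can achieve either of the following in time polynomial in its size and in the absolute values of the targets.
\begin{itemize}
\item[(a)] For $k$-approval, $k$-veto or Borda, and up to a common additive constant, one candidate $d$ has at most its integer target score and all the others have exactly theirs.
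\item[(b)] Each margin changes by a prescribed even amount.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Some position $j$ is worth exactly one point more than position $j+1$. Take a vote with $d$ and $a$ in these two positions. Its $m$ cyclic rotations give everyone the same score. Swapping $d$ and $a$ in the unrotated vote gives a block that moves one point from $d$ to $a$. Use such blocks to raise every $a\ne d$ to its target plus a large common constant.

(b) Let $X$ list the candidates other than $a$ and $b$. The two votes $a\succ b\succ X$ and $X^{\mathrm{reversed}}\succ a\succ b$ add $2$ to $\vs(a,b)$ and affect no other pair.
\end{proof}

In the next lemma the candidates include $U$, $c$ and $x$. Set voter $i$ ranks $S_i$ above $c$ and is asked to rank $c$ above $S_i$. In a scenario, $y$ is the number of voters who change their votes at all, and $y_u$ is the number of voters $i$ with $u\in S_i$ who now rank $c$ above $u$.

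\begin{lemma}\label{lem:gadget}
For $k$-approval and $k$-veto with fixed $k\ge3$, simplified Bucklin, Borda, maximin and Copeland, we can construct in polynomial time a profile and a bribery of its set voters such that in every scenario:
\begin{itemize}
\item[(H1)] if $y_u=0$, then $u$ outscores $x$, and it also outscores $c$ when $y\le t$;
\item[(H2)] if all $y_u\ge1$ and $y>t$, then $c$ outscores everyone else;
\item[(H3)] if all $y_u=1$ and $y=t$, then nobody outscores $c$ or $x$.
\end{itemize}
For Borda, maximin and Copeland, the bribery shifts $c$ to the top, and these properties hold for partial shifts too. For $k$-approval, simplified Bucklin, maximin and Copeland, we also have:
\begin{itemize}
\item[(H4)] if at most $t$ set voters, none of whose sets contains $u$, change their votes arbitrarily, then $u$ outscores $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Properties (H1)--(H3) are immediate if the scores are
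\begin{equation}\label{eq:scores}
x:\ 0,\qquad u:\ 1-y_u,\qquad c:\ y-t,\qquad\text{all others: at most }0 .
\end{equation}
We realise this pattern, or a close variant, for each rule.

\smallskip\noindent\emph{$k$-approval and $k$-veto.} Add $k-1$ dummy candidates. For $k$-approval, voter $i$ approves $S_i$ and $k-3$ dummies, and is asked to approve $c$ and all dummies. For $k$-veto, she vetoes $c$ and all dummies, and is asked to veto $S_i$ and $k-3$ dummies. By Lemma~\ref{lem:adjust}(a), give $x$, each $u$ and $c$ the initial scores $0$, $1$ and $-t$, and give the dummies at most $-q$. This yields~\eqref{eq:scores}. In (H4), $u$ loses no approval and $c$ gains at most $t$.

\smallskip\noindent\emph{Simplified Bucklin.} Let $\ell=3t+1$ and use $5q-1$ fixed voters, so that $h=3q$. Voter $i$ has $S_i$ in her top $\ell$ and is asked to have $c$ there instead. Put each $u$ and $c$ in the top $\ell$ of enough fixed votes that initially $N_\ell(u)=h$ and $N_\ell(c)=h-t-1$. Fill every other top-$\ell$ position with a new dummy. Put $c$ in position $\ell+1$ of $t+1$ further fixed votes. Put $x$ in that position in all fixed votes where it is still free; there are $5q-t-2\ge h$ of these. Then $c$ and $x$ always have a majority by round $\ell+1$. The candidates with a majority by round $\ell$ are exactly those whose value in~\eqref{eq:scores} is positive. This gives (H1)--(H3). In (H4), $N_\ell(u)$ does not fall and $N_\ell(c)$ rises by at most $t$.

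\smallskip
For the remaining three rules, add a candidate $z$, let voter $i$ vote
\[
S_i\succ z\succ c\succ\cdots,
\]
and ask her to shift $c$ to the top. In any scenario, $c$ passes $z$ exactly $y$ times and $u$ exactly $y_u$ times.

\smallskip\noindent\emph{Borda.} Give $x$, each $u$ and $c$ the initial scores $0$, $1$ and $-4t$, and give $z$ at most $0$. We obtain~\eqref{eq:scores} with the extra term $\sum_u y_u-3t$ for $c$. This term is at most $0$ if $y\le t$, and at least $0$ if all $y_u\ge1$. So (H1)--(H3) hold.

\smallskip\noindent\emph{Maximin.} As $q$ is odd, Lemma~\ref{lem:adjust}(b) lets us set, for all $u$,
\[
\vs(x,z)=-5q,\quad \vs(u,c)=-5q+2,\quad \vs(c,z)=-5q-2t,\quad \vs(z,u)=-9q,
\]
with the fixed voters contributing nothing to the other pairs. Whatever the set voters do, the displayed margins are at most $-q$ and the other pairs have margins in $[-q,q]$. So the displayed margins determine the scores. Adding $5q$ and halving gives~\eqref{eq:scores}. In (H4), $\vs(u,c)$ cannot fall, as the voters concerned ranked $c$ above $u$, and $\vs(c,z)$ rises by at most $2t$.

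\smallskip\noindent\emph{Copeland.} Let $D$ consist of $z$ and $3t/2$ dummies. Arrange $U\cup\{x\}$ on a circle, and let each member defeat the next $3t/2$ members and all of $D$. Let $c$ defeat only $x$, and decide the pairs within $D$ arbitrarily. By Lemma~\ref{lem:adjust}(b), set $\vs(u,c)=1$ and $\vs(z,c)=2t+1$. Give every other victory the margin $2q+1$, which the set voters cannot overturn. After subtracting $3t+1$, the scores are
\[
x:\ 0,\qquad u:\ [y_u=0],\qquad c:\ [y>t]-|\{u:y_u=0\}|,\qquad D:\ \text{at most }0,
\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. This gives (H1)--(H3). In (H4), both $u$ and $z$ still defeat $c$, so $u$ has score $1$ and $c$ at most $0$.
\end{proof}

\begin{theorem}\label{thm:conp}
\DIS\ is \coNP-complete for all the rules in Lemma~\ref{lem:gadget}. \SBIS\ is \coNP-complete for Borda, Copeland and maximin.
\end{theorem}

\begin{proof}
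Success can be checked directly, and a scenario with a bad winner certifies that a bribery is not harmless. So the problems are in \coNP.

Take the instance of Lemma~\ref{lem:gadget} and put $x$ first in $\rhd$. By (H1), $w\notin\{c,x\}$. Let $c\succ_B\cdots\succ_B w\succ_B x$, so that only $x$ is bad. The bribery is successful by (H2). If $x$ wins in some scenario, then all $y_u\ge1$ by (H1) and $y\le t$ by (H2), so the voters who changed their votes give an exact cover. Conversely, if the voters of an exact cover comply fully and the others do nothing, then $x$ wins by (H3). The first direction allows partial shifts and the second uses none, so the argument applies to both models.
\end{proof}

\begin{theorem}\label{thm:np}
\SDB\ is \NP-hard for all the rules in Lemma~\ref{lem:gadget}. \SSB\ is \NP-hard for Borda, Copeland and maximin.
\end{theorem}

\begin{proof}
This time put $c$ first in $\rhd$ and $w$ last in $\succ_B$, so that safe means successful. Any change costs $1$ for a set voter and $t+1$ for a fixed voter, and the budget is $t$. In the profile of Lemma~\ref{lem:gadget}, an exact cover elects $c$ by (H3). If there is no exact cover, the sets of the bribed voters miss some $u$. Then $u$ outscores $c$, by (H1) for shifts and by (H4) for \$bribery. This leaves \SDB\ for two rules, where we keep the prices and change the profile. Scores are set by Lemma~\ref{lem:adjust}(a).

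\smallskip\noindent\emph{$k$-veto.} The candidates are $U$, $c$, $k$ rivals and $k$ dummies. Voter $i$ vetoes $S_i$ and $k-3$ dummies. The scores are $0$ for $c$, $-1$ for each $u$, $t$ for each rival and at most $-t$ for each dummy. Since $c$ cannot gain, it wins exactly when $t$ set voters switch to vetoing the $k$ rivals and no $u$ gains twice. The last condition says that their sets are disjoint, and so form an exact cover.

\smallskip\noindent\emph{Borda.} The candidates are $U$, $c$ and a set $D$ of $L=3t^2+1$ dummies. Voter $i$ votes $S_i\succ D\succ U\setminus S_i\succ c$. The scores are $-t(m-1)$ for $c$, $L$ for each $u$ and at most $-2t$ for each dummy. If the voters of an exact cover switch to $c\succ D\succ S_i\succ U\setminus S_i$, then $c$ has $0$ and nobody has more. Conversely, $c$ never exceeds $0$. An element missed by the sets of the bribed voters loses at most $3t$ points in each of their votes, and so stays positive.
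\end{proof}

Theorems~\ref{thm:transfer}, \ref{thm:bucklin}, \ref{thm:conp} and~\ref{thm:np} together prove Theorem~\ref{thm:main}. Our last result is not needed for that proof. It shows that the condition on the entry $\dagger$ cannot be dropped unless $\Pb=\NP$.

\begin{theorem}\label{thm:counter}
For simplified Bucklin with unrestricted lexicographic tie-breaking, \SSB\ is \NP-complete, even with nondecreasing price functions.
\end{theorem}

\begin{proof}
Membership follows from the first part of Theorem~\ref{thm:bucklin}. For hardness, take the candidates $U$, $z_1,\dots,z_q$, $c$, $x$ and dummies. Put $\ell=3t+q+1$ and $\tau=2t+q$. For each pair $(u,i)$ with $u\in S_i$, a \emph{movable} voter has $u,z_i,c$ in positions $\ell,\ell+1,\ell+2$. Add $5q-1$ fixed voters, so that $h=4q$. In their votes place
\begin{itemize}
\item each $u$ in the top $\ell$ often enough that $N_\ell(u)=h$ overall;
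\item each $z_i$ in the top $\ell$ exactly $h-3$ times, so that $N_{\ell+1}(z_i)=h$;
\item $x$ in the top $\ell$ of the first $h-1$ votes, and in position $\ell+1$ of the last;
\item $c$ in position $\ell+1$ of the first $h-\tau$ votes.
\end{itemize}
Every other position among the first $\ell+1$ of any vote holds a new dummy. A nonzero shift costs $1$ for a movable voter and $3q+1$ for a fixed voter, and the budget is $3q$. Let $z_1\rhd\dots\rhd z_q\rhd c\rhd x\rhd\cdots$. The original winner lies in $U$, and we choose $\succ_B$ so that only $x$ is bad.

Consider any shifts by the movable voters, and note that $N_\ell(c)\le3q<h$. If some $u$ is never passed by $c$, a member of $U$ wins in round $\ell$. Otherwise the election is decided in round $\ell+1$. If some $z_i$ is never passed, the first such candidate wins. Call the shifts \emph{covering} if every $u$ and every $z_i$ is passed. Covering shifts elect $c$ if at least $\tau$ voters move, and $x$ otherwise.

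Let $I$ index an exact cover. Shift $c$ by two for all voters $(u,i)$ with $i\in I$, and by one for a single voter $(u,i)$ for each $i\notin I$. These shifts are covering and move $3t+q-t=\tau$ voters. No other scenario of this bribery is covering, so it is safe.

Conversely, a safe bribery within the budget is covering. For each $u$ keep the shift of one voter $(u,i(u))$ in whose vote $c$ passes $u$, and let $I=\{i(u):u\in U\}$. For each $i\notin I$ keep one shift that passes $z_i$, and cancel all other shifts. This scenario is covering and moves $3t+q-|I|$ voters. It does not elect $x$, so $|I|\le t$. Thus $I$ indexes an exact cover.
\end{proof}

\section{Conclusion}

The classification of safe bribery follows from a flow lemma, a certificate of safety read off from the lowest winning score, a two-round analysis of Bucklin, and essentially one exact cover construction. The proof also shows that safety can change the complexity of bribery. For simplified Bucklin, ordinary shift bribery is in \Pb\ under every tie-breaking order (Theorem~\ref{thm:bucklin} with no bad candidates), while its safe version is \NP-complete. The nine \NP-hard entries of Table~\ref{tab} lie in $\Sigma_2^p$, and we have not determined their exact complexity.

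\begin{thebibliography}{99}
\small
\bibitem{BRR} D.~Baumeister, M.~Roos and J.~Rothe. Computational complexity of two variants of the possible winner problem. In \emph{Proc.\ AAMAS}, 2011.
\bibitem{BD} N.~Betzler and B.~Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. arXiv:0911.3492.
\bibitem{Bre} E.~Brelsford, P.~Faliszewski, E.~Hemaspaandra, H.~Schnoor and I.~Schnoor. Approximability of manipulating elections. In \emph{Proc.\ AAAI}, 2008.
\bibitem{DM} P.~Dey and N.~Misra. On the exact amount of missing information that makes finding possible winners hard. arXiv:1610.08407.
\bibitem{DMN} P.~Dey, N.~Misra and Y.~Narahari. Frugal bribery in voting. \emph{Theoretical Computer Science}, 676:15--32, 2017.
\bibitem{EFS} E.~Elkind, P.~Faliszewski and A.~Slinko. Swap bribery. In \emph{Proc.\ SAGT}, 2009. arXiv:0905.3885.
\bibitem{Fal} P.~Faliszewski. Nonuniform bribery. In \emph{Proc.\ AAMAS}, 2008. arXiv:0711.4924.
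\bibitem{FHH} P.~Faliszewski, E.~Hemaspaandra and L.~A.~Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research}, 35:485--532, 2009.
\bibitem{FH} Z.~Fitzsimmons and E.~Hemaspaandra. Using weighted matching to solve 2-approval/veto control and bribery. arXiv:2305.16889.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HE} N.~Hazon and E.~Elkind. Complexity of safe strategic voting. In \emph{Proc.\ SAGT}, 2010.
\bibitem{KMD} N.~Karia, F.~Mallick and P.~Dey. How hard is safe bribery? In \emph{Proc.\ AAMAS}, 2022. Theorem numbers refer to arXiv:2201.10383.
\bibitem{KKMS} K.~Khoshkhah, M.~Khosravian Ghadikolaei, J.~Monnot and F.~Sikora. Weighted upper edge cover: complexity and approximability. arXiv:1811.02599.
\bibitem{McG} D.~C.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.
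\bibitem{SFE} I.~Schlotter, P.~Faliszewski and E.~Elkind. Campaign management under approval-driven voting rules. \emph{Algorithmica}, 77, 2017. arXiv:1501.00387.
\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SW} A.~Slinko and S.~White. Is it ever safe to vote strategically? \emph{Social Choice and Welfare}, 43, 2014.
\bibitem{XC} L.~Xia and V.~Conitzer. Determining possible and necessary winners given partial orders. \emph{Journal of Artificial Intelligence Research}, 41, 2011. arXiv:1401.3876.
\end{thebibliography}

\end{document}
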